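# Simulated Annealing with Returns to the Best Individual: a Flooding Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The extended simulated annealing algorithm of Eiben, Aarts and van Hee stores the best individual found so far, but never uses it as a parent. Their convergence theorem for genetic algorithms, however, asks that every member of the population may become a parent. We determine what this requirement does to annealing, letting the stored individual be the next parent with probability $p_n$ at temperature $c_n$, both non-increasing. For finite, connective, weakly reversible problems we give a necessary and sufficient condition for finding an optimum with probability 1. It holds if the schedule satisfies a non-oscillation condition or if the objective function is injective, and it can fail if neither is true. The depth in Hajek's criterion is replaced by a total ascent, measured after all valleys have been flooded to depth $c_n\log(1/p_n)$. As a consequence, returns are harmless for all injective problems of this class and all cooling schedules exactly when $p_n\le n^{-1+o(1)}$.

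## INTRODUCTION

Eiben, Aarts & van Hee (1991) study genetic algorithms and simulated annealing as instances of one abstract algorithm. Among their conditions for convergence are a *conservative* selection, which keeps a best individual, and a *generous* choice, which gives each individual a chance to be a parent. To make annealing conservative they add the best individual seen so far to the population, obtaining Extended Simulated Annealing (ESA). The choice function of ESA is not generous, since the added individual has no children. We ask which cooling schedules still find an optimum once this is repaired, that is, once the search occasionally resumes from the best individual.

Without such returns the answer is due to Hajek (1988). Under weak reversibility it is $\sum_n e^{-d^*/c_n}=\infty$, where $d^*$ is the largest depth of a non-optimal local minimum. With returns the condition becomes

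$$\sum_n \exp\big(-A_x(h_n)/c_n\big)=\infty\quad\text{for every non-optimal }x,\qquad h_n=c_n\log(1/p_n). \tag{C}$$

Here $A_x(h)$ is found by flooding the landscape to depth $h$ and solving a shortest path problem. As $h$ grows, it decreases from the least total ascent needed to improve on $x$ to the depth of $x$. We prove (C) for weakly reversible problems in two cases: any objective function with a regular schedule (Theorem 2), and an injective objective function with any monotone schedule (Theorem 3). The first case contains Hajek's criterion for visiting an optimum.

The closest earlier results are those of Tsitsiklis (1989) and Connors & Kumar (1989), on chains whose transition probabilities behave like fixed powers of one small parameter; see also Catoni (1999). Their methods apply to $p_n=e^{-h/c_n}$ with $h$ fixed, and describe a critical exponent through a recursive procedure or balance equations. We obtain the exponent in closed form and let the two parameters vary independently. Other restart schemes are analysed by Mendivil, Shonkwiler & Spruill (2001) and Kontoyiannis & Meyn (2026), and resetting to a fixed point by Evans & Majumdar (2011). Going back to the best solution is a familiar heuristic, but we know of no earlier sharp cooling criterion for it.

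Several tools are borrowed. The flooding is the $h$-minima transform of mathematical morphology, Soille (2003), and on a line it is related to the truncated variation of Łochowski (2008). The use of bounded variation comes from Anily & Federgruen (1987). Escape probabilities and path decompositions for non-reversible chains are developed in Betz & Le Roux (2016).

## 1 THE GENEROUS ANNEALING ALGORITHM

Let $S$ be a finite set, $f:S\to\mathbb R$ a non-constant function to be minimized, and $N$ a neighbourhood function. A *path* is a sequence $y_0,\dots,y_k$ with $y_{i+1}\in N(y_i)$. Throughout, $N$ is *connective*: there is a path from every individual to every other. Children are drawn from a stochastic matrix $R$ with $R(s,t)>0$ exactly when $t\in N(s)$.

A *schedule* is a pair of non-increasing sequences, $c_n>0$ with $c_n\to0$, and $p_n\ge0$ with $p_0<1$. We write $\beta_n=1/c_n$. Generous Extended Simulated Annealing (GESA) maintains a walker $s$ and a best individual $s_b$.

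```
Create [s, s_b] with s = s_b
FOR n = 0, 1, 2, ... DO
  BEGIN
    draw a child t with probability R(s,t)
    with probability min{1, exp((f(s) - f(t))/c_n)} put s = t
    IF f(t) < f(s_b) THEN put s_b = t
    with probability p_n put s = s_b
  END
```

The last instruction, a *return*, makes $s_b$ the next parent. For $p_n\equiv0$ we have ESA. We say that the algorithm *converges* if, from every initial individual, $s_b$ is eventually optimal with probability 1.

The *height* of a path is the largest value of $f$ on it, and its *total ascent* is $\sum_i(f(y_{i+1})-f(y_i))^+$. Let $H(y,z)$ be the least height of a path from $y$ to $z$, and put $H(y,Z)=\min_{z\in Z}H(y,z)$, with $H(y,\emptyset)=\infty$. The problem is *weakly reversible* if $H(y,z)=H(z,y)$ for all $y,z$. This holds whenever the neighbourhood relation is symmetric.

For non-optimal $x$ let $B_x=\{y\mid f(y)<f(x)\}$. The *depth* of $x$ is $d(x)=H(x,B_x)-f(x)$, and $a(x)$ is the least total ascent of a path from $x$ to $B_x$. Their maxima over non-optimal $x$ are $d^*$ and $a^*$.

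The *landscape flooded to depth* $h\ge 0$ is

$$g_h(y)=\min_{z\in S}\max\{H(y,z),\,f(z)+h\}.$$

This is the lowest water level at which the pool containing $y$ is at least $h$ deep somewhere. Note that $g_h\ge f$ and $g_0=f$. The *flooded ascent* of $x$ is

$$A_x(h)=\min\{h,d(x)\}+V_x(h),\qquad V_x(h)=\min\sum_i\big(g_h(y_{i+1})-g_h(y_i)\big)^+,$$

where the last minimum is over paths from $x$ to $B_x$. In words, one rises to the surface, crosses lakes for free and pays for every climb on land. The function $A_x$ is continuous and piecewise linear with finitely many pieces, and $A_x(0)=a(x)$. For $p=0$ we use the conventions $h=\infty$, $g_\infty=\infty$ and $A_x(\infty)=d(x)$.

**Example 1**

Place $x_1,y_1,\dots,x_k,y_k,o$ on a line, with adjacent points as neighbours, and let $f(x_i)=0$, $f(y_i)=1$, $f(o)=-1$. Then $d^*=1$ and $a^*=k$. For $h\le1$ we have $g_h(x_i)=h$ and $g_h(y_i)=1$. The largest flooded ascent is

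$$A_{x_1}(h)=1+(k-1)(1-h)^+ .\qquad\square$$

**Lemma 1**

Let the problem be weakly reversible, let $x$ be non-optimal and $d=d(x)$.

a) If $z\in N(y)$, then $(g_h(z)-g_h(y))^+=(f(z)-g_h(y))^+$.

b) $\min\{g_h(x),f(x)+d\}=f(x)+\min\{h,d\}$.

c) $A_x(h)=d$ for $h\ge d$.

d) If $f$ is injective and $d>0$, then $A_x(h)\le d$ for some $h<d$.

**Proof**

Write $B=B_x$.

a) We have $H(z,y)=H(y,z)=\max\{f(y),f(z)\}$. Hence
$$f(z)\le g_h(z)\le\max\{H(z,y),g_h(y)\}=\max\{f(z),g_h(y)\}.$$

b) In the minimum defining $g_h(x)$, the choice $z=x$ gives $f(x)+h$. Any $z\notin B$ gives at least this, and any $z\in B$ gives at least $f(x)+d$.

c) Build a path from $x$ as follows. From $y\notin B$, take the first step of a shortest path among those of height $H(y,B)$ from $y$ to $B$. At each step either $H(\cdot,B)$ decreases, or it stays the same and the remaining length decreases. So the path reaches $B$, and each of its steps $y\to z$ satisfies
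$$f(z)\le H(y,B)\le f(x)+d .$$
If $h\ge d$, every $w\notin B$ has $f(w)+h\ge f(x)+d$. Thus $g_h(y)\ge H(y,B)$ at each such $y$, and by (a) all steps are free.

d) Let $D=\{y\mid H(x,y)<f(x)+d\}$. Choose $h<d$ so close to $d$ that $H(x,y)\le f(x)+h$ on $D$, and $f(w)+h\ge f(x)+d$ for all $w\notin B\cup\{x\}$. Then $g_h=f(x)+h$ on $D$, so all of $D$ is reached from $x$ for free.

Follow the path of (c) from its last point in $D$. The first step costs at most $d-h$. Every later point $y\notin B$ has $H(y,x)\ge f(x)+d$, so again $g_h(y)\ge H(y,B)$, and the remaining steps are free. Hence $V_x(h)\le d-h$. □

## 2 CONVERGENCE OF THE GENEROUS ANNEALING ALGORITHM

Let $Q$ be the Metropolis matrix at $\beta=1/c$, so that $Q(y,z)=R(y,z)e^{-\beta(f(z)-f(y))^+}$ for $z\ne y$. Fix a non-optimal $x$ and put $B=B_x$, $U=S\setminus B$. As long as $s_b=x$, the walker is a Markov chain with transition probabilities

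$$P(y,z)=\begin{cases}Q(y,z)& z\in B,\\ (1-p)\,Q(y,z)+p\,R(y,U)\,\mathbf 1[z=x]& z\in U,\end{cases}\qquad y\in U.$$

We make $B$ absorbing and call this chain *the walk*. For constant $\beta$ and $p$ define:

- $T(y)$, the expected time to reach $B$ from $y$;
- $w(y)$, the probability of reaching $B$ before $x$ from $y$, with $w(x)=0$ and $w=1$ on $B$;
- $r=\sum_zP(x,z)w(z)$, the probability that an excursion from $x$ ends in $B$.

Then

$$Pw-w=r\,\mathbf 1_{\{x\}},\qquad PT-T=-\mathbf 1_U. \tag{1}$$

A subscript $n$ means that a quantity is evaluated at the constant parameters $(\beta_n,p_n)$. Constants, including those implied by $\asymp$, $\lesssim$ and $O(\cdot)$, depend only on $S,f,R$ and $p_0$.

We use two standard facts about finite Markov chains. Below, $\tau_z$ is a hitting time and $\tau_y^+$ a return time.

(F1) Stationary probabilities of an irreducible chain are quotients of polynomials with non-negative coefficients in the off-diagonal transition probabilities or rates. The same is true of mean hitting times and hitting distributions of a set accessible from all states. See Freidlin & Wentzell (1984, Ch. 6, §3).

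(F2) In an irreducible chain with stationary law $\pi$, an excursion from $y$ visits $z$ on average $\pi(z)/\pi(y)$ times. For $z\neq y$,
$$\pi(y)\,\mathbb P_y[\tau_z<\tau_y^+]=1/(\mathbb E_y\tau_z+\mathbb E_z\tau_y).$$
See Aldous & Fill (2002, Ch. 2). The commute time on the right satisfies the triangle inequality.

The *killed chain* is killed with probability $p$ before each step, and otherwise moves according to $Q$ on all of $S$. For $y\notin Z$, let $e(y,Z)$ be the probability that, started at $y$, it is killed or hits $Z$ before coming back to $y$.

**Lemma 2**

Let the problem be weakly reversible, $0\le p\le p_0$ and $h=c\log(1/p)$. If $p=0$, assume $Z\neq\emptyset$. The stationary law $\pi$ of $Q$ satisfies $\pi(y)/\pi(z)\asymp e^{-\beta(f(y)-f(z))}$, and

$$e(y,Z)\asymp e^{-\beta(L-f(y))},\qquad L=\min\{g_h(y),H(y,Z)\}.$$

**Proof**

Normalize $\min f=0$. By weak reversibility every edge $u\to v$, $u\neq v$, lies on a directed cycle of height $\max\{f(u),f(v)\}$. Choose one such cycle for each edge, give it weight $e^{-\beta\cdot\text{height}}$, and add the cycles. The result is a circulation $F$ with $F(u,v)\asymp e^{-\beta\max\{f(u),f(v)\}}$ on every edge. The rates $F(u,v)e^{\beta f(u)}$ are $\asymp Q(u,v)$ and have the invariant measure $e^{-\beta f}$. By (F1), $\pi\asymp e^{-\beta f}$.

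If $p>0$, represent killing by a step to a new state $\partial$, from which the chain jumps to a point with law $\pi$. This chain has the invariant measure equal to $\pi$ on $S$ and to $p$ at $\partial$. Its stationary flow is $\asymp e^{-\beta\max\{f(u),f(v)\}}$ along an edge $u\to v$, and $\asymp e^{-\beta(f(u)+h)}$ along $u\to\partial$.

By the definition of $L$, some self-avoiding path from $y$ to $Z\cup\{\partial\}$ has flow $\gtrsim e^{-\beta L}$ on all its edges. By (F2), the commute time between the ends of an edge is at most the reciprocal of its flow. The triangle inequality and (F2) then give $\pi(y)e(y,Z)\gtrsim e^{-\beta L}$.

The upper bound is trivial if $L=f(y)$. Otherwise let $W=\{u\mid H(y,u)<L\}$, which contains $y$ and misses $Z$. Every $u\in W$ has $f(u)+h\ge L$, and every neighbour $v\notin W$ of $u$ has $f(v)\ge L$. So the total flow out of $W$ is $\lesssim e^{-\beta L}$. By (F2), this flow divided by $\pi(y)$ is the expected number of exits from $W$ during an excursion from $y$, and that number bounds $e(y,Z)$. □

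Our first theorem concerns constant parameters. Its uniformity in both parameters is what the later proofs need.

**Theorem 1**

Let the problem be weakly reversible and $x$ non-optimal. Uniformly in $c>0$ and $0\le p\le p_0$, with $h=c\log(1/p)$,

$$r\asymp e^{-A_x(h)/c},\qquad T(x)\asymp e^{A_x(h)/c},\qquad \max_yT(y)\lesssim 1/r+e^{d^*/c}.$$

The function $A_x$ is non-increasing. In particular $d(x)\le A_x(h)\le a(x)$.

**Proof**

For $p=0$ we have $r=e(x,B)\asymp e^{-\beta d(x)}$ by Lemma 2. Let $p>0$.

For $z\in N(y)$, $z\neq y$, let $\rho(y,z)$ be the probability that the killed chain, started at $y$, ever makes the step $y\to z$. Put $q=(1-p)Q(y,z)$ and $e=e(y,\emptyset)$. The expected number of visits to $y$ is $1/e$, so $\rho\le q/e$. Each excursion from $y$ begins with the step $y\to z$ with probability $q$, and is killed with probability $e$, so $\rho\ge q/(q+e)$. Therefore

$$\rho(y,z)\asymp\min\{1,\,Q(y,z)/e(y,\emptyset)\}. \tag{2}$$

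By Lemma 2 and Lemma 1(a), this is
$$\rho(y,z)\asymp e^{-\beta(f(z)-g_h(y))^+}=e^{-\beta(g_h(z)-g_h(y))^+}.$$

Let $u$ be the probability that the killed chain reaches $B$ from $x$. We claim that

$$u\asymp\max\prod_i\rho(y_i,y_{i+1}), \tag{3}$$

where the maximum is over self-avoiding paths from $x$ to $B$. By the strong Markov property, the product is the probability that the steps of the path all occur in their order, possibly with other steps in between. This gives the lower bound. Conversely, suppose that $B$ is reached. Trace back from the point of entry, each time along the step by which the current state was first entered. This yields a self-avoiding path from $x$ whose steps occurred in order. A union bound over the finitely many paths proves (3). Hence $u\asymp e^{-\beta V_x(h)}$.

An excursion of the walk from $x$ is an excursion of $Q$, cut short by a return or by entering $B$. So

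$$r=\mathbb E^Q_x\big[(1-p)^{\tau_B-1};\ \tau_B<\tau_x^+\big]. \tag{4}$$

The killed chain thus reaches $B$ in its first excursion with probability $(1-p)r$, and $u=(1-p)r/e(x,B)$. Lemma 2 and Lemma 1(b) give $e(x,B)\asymp e^{-\beta\min\{h,d(x)\}}$. This proves the estimate of $r$.

By (4), $r$ is non-increasing in $p$. Taking $p=e^{-\beta h}$ and letting $\beta\to\infty$ shows that $A_x$ is non-increasing.

The mean length of an excursion of the walk lies between $1$ and $\sum_{y\in U}\pi(y)/\pi(x)$. This sum is bounded, because $x$ minimizes $f$ on $U$. Hence $T(x)\asymp1/r$.

Finally, successive improvements show that $H(z,B)-f(z)\le d^*$ for all $z\in U$. By Lemma 2 with $p=0$, the chain $Q$ visits $z$ on average $\lesssim e^{\beta d^*}$ times before reaching $B$. Returns can only shorten the time to reach $B\cup\{x\}$. So $T(y)\le T(x)+O(e^{\beta d^*})$. □

We now let the parameters vary, and write $s_n$ for the walk at time $n$. By Theorem 1, condition (C) says that $\sum_nr_n=\infty$ for every non-optimal $x$. It implies Hajek's condition $\sum_ne^{-\beta_nd^*}=\infty$. Two observations reduce convergence to a question about the walk.

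(R1) GESA converges if, for every non-optimal $x$ and every $m$, the walk started from $s_m=x$ almost surely reaches $B_x$. Indeed, after each improvement the population has the form $[x',x']$, and only finitely many improvements are possible.

(R2) Suppose the problem is weakly reversible and $d(x)>0$. If for all large $m$ the walk from $s_m=x$ avoids $B_x$ with positive probability, then GESA does not converge. To see this, take $z\in N(x)$. If $f(z)>f(x)$, the walker can stay at $x$ by rejecting $z$. Otherwise weak reversibility gives a closed path through $x$ and $z$ of height $f(x)$, which avoids $B_x$ since $d(x)>0$. In both cases $s_m=x$ has positive probability for arbitrarily large $m$.

If the series in (C) converges for $x$, then $d(x)>0$, since $d(x)=0$ gives $A_x\equiv0$ by Lemma 1(c).

A schedule is *regular* if $p_ne^{\lambda/c_n}$ is eventually monotone for every $\lambda>0$. For arbitrary $c_n$ this includes constant $p_n$, and $p_n=\kappa e^{-h/c_n}$ with fixed $h$. It also includes logarithmic cooling with polynomially decaying $p_n$.

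A *positive sum* is a finite sum of terms $\kappa(1-p)^ip^je^{-\lambda\beta}$, with $\kappa>0$, $\lambda\ge0$ and non-negative integers $i,j$. By (F1), the quantities $w(y)$, $T(y)$ and $r$ are quotients of positive sums.

**Lemma 3**

Along a regular schedule, a quotient of positive sums with non-vanishing denominator either tends to infinity or has bounded variation.

**Proof**

If $p_n$ is eventually zero, delete the terms with $j>0$. By regularity, the ratio of any two of the remaining monomials $p_n^je^{-\lambda\beta_n}$ is eventually monotone. So the denominator has a monomial whose constant multiples dominate all its other monomials.

Divide numerator and denominator by this monomial. The denominator now lies between two positive constants. Every term is an eventually monotone sequence times a factor $\kappa(1-p_n)^i$, which is monotone and bounded away from $0$ and $\infty$. If some term of the numerator is unbounded, the quotient tends to infinity. Otherwise all terms have bounded variation, and so has the quotient. □

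**Theorem 2**

Let the problem be weakly reversible and the schedule regular. Then GESA converges if and only if (C) holds.

**Proof**

*Necessity.* Suppose $\sum r_n<\infty$ for some $x$, and start from $s_m=x$. By (1),
$$\mathbb E\,w_{n+1}(s_{n+1})-\mathbb E\,w_n(s_n)\le r_n+\|w_{n+1}-w_n\|_\infty .$$
So the probability of ever reaching $B$ is at most
$$\sum_{n\ge m}\big(r_n+\|w_{n+1}-w_n\|_\infty\big).$$
By Lemma 3 this is less than 1 for large $m$, and (R2) applies.

*Sufficiency.* Assume (C) and fix $x$. Put $\Sigma_n=\sum_{y\in U}T_n(y)$ and $\varphi_n=T_n/\Sigma_n$. The functions $\varphi_n$ take values in $[0,1]$, so they have bounded variation by Lemma 3. From any state at any time $m$, (1) gives

$$\sum_{n\ge m}\frac{\mathbb P[s_n\in U]}{\Sigma_n}\le1+\sum_{n\ge m}\|\varphi_{n+1}-\varphi_n\|_\infty<\infty. \tag{5}$$

By Theorem 1, $1/\Sigma_n\gtrsim\min\{r_n,e^{-\beta_nd^*}\}$. Both sequences in this minimum have divergent sums. By Lemma 3 their ratio is bounded or tends to infinity, so the minimum also has a divergent sum. As $\mathbb P[s_n\in U]$ is non-increasing, (5) forces it to tend to $0$. Now apply (R1). □

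Regularity can be dropped if $f$ has no ties. The reason is that the walk then spends nearly all its time at $x$, where a change of parameters has no effect on $w$.

**Theorem 3**

Let the problem be weakly reversible and $f$ injective. Then, for every schedule, GESA converges if and only if (C) holds.

**Proof**

Fix $x$, and choose $\eta>0$ with $f\ge f(x)+\eta$ on $U\setminus\{x\}$. Whether $w(y)$ vanishes does not depend on the parameters. So each non-zero $w(y)$ is a quotient of two positive sums, both containing a term with $j=0$. Let $K\geq1$ be an integer bounding all exponents $\lambda$ in these sums.

An *epoch of level* $k$ is a maximal interval of times on which $\lfloor\beta_n\rfloor=k$ and $\min\{\lfloor\log(1/p_n)\rfloor,Kk\}$ is constant. Epochs are finite, and there are at most $Kk+1$ of level $k$. Writing $\delta_I=e^{-\eta k}$ for an epoch $I$ of level $k$, we have $\sum_I\delta_I<\infty$.

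*Step 1: the variation of $w_n(y)$ over an epoch is $O(1)$.*

Since $w\le1$, it suffices to bound the variation of $\log F$ for each of the above sums $F$. The factors $e^{-\lambda\beta}$ and $(1-p)^i$ contribute $O(1)$, because $\beta_n$ and $\log(1-p_n)$ are monotone and change by $O(1)$.

For the factors $p^j$ there are two cases. If $\lfloor\log(1/p_n)\rfloor<Kk$, then $\log p_n$ changes by at most 1, and the same argument applies. Otherwise $p_n\le e^{-Kk}$ throughout the epoch. Then these factors change $F$ by $O(e^{-Kk})$ in total, while $F\gtrsim e^{-Kk}$ because of its term with $j=0$.

*Step 2: if $s_m=x$ with $m\in I$, and $l=\max I$, then*

$$\mathbb P[s_n\in U\setminus\{x\}]=O(\delta_I)\qquad(m\le n\le l+1). \tag{6}$$

Let $\nu_n$ be the law of $s_n$, and let $\pi_n$ be the invariant measure of $Q_n$ with $\pi_n(x)=1$. Put
$$M_n=\max\{1,\max_{y\in U}\nu_n(y)/\pi_n(y)\},$$
so that $M_m=1$. For $y\in U\setminus\{x\}$,
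$$\nu_{n+1}(y)\le\sum_{v\in U}\nu_n(v)Q_n(v,y)\le M_n\pi_n(y).$$
The bound $\nu_{n+1}(x)\le M_n\pi_n(x)$ is trivial. By (F1), $\log\pi_n(y)$ is a Lipschitz function of $\beta_n$. Hence $M_{n+1}\le M_ne^{O(\beta_{n+1}-\beta_n)}$, and $M_n=O(1)$ on $I$. Lemma 2 gives $\pi_n(y)=O(\delta_I)$ on $U\setminus\{x\}$, which proves (6).

*Step 3: the probability $q=\mathbb P[s_{l+1}\in B]$, still with $s_m=x$.*

Summing (1), we get
$$\mathbb E\,w_l(s_{l+1})=\sum_{n=m}^{l}r_n\nu_n(x)+\sum_{n=m}^{l-1}\mathbb E\,(w_{n+1}-w_n)(s_{n+1}).$$
The differences $w_{n+1}-w_n$ vanish on $B\cup\{x\}$. By Steps 1 and 2, the last sum is $O(\delta_I)$ and the left side is $q+O(\delta_I)$. Moreover $1-q-O(\delta_I)\le\nu_n(x)\le1$. So in all late epochs

$$\min\Big\{\frac14,\ \frac12\sum_{n=m}^lr_n\Big\}-O(\delta_I)\ \le\ q\ \le\ \sum_{n=m}^lr_n+O(\delta_I). \tag{7}$$

*Necessity.* Suppose $\sum r_n<\infty$ and start from $s_m=x$. By (6) and (7), the probability that some later epoch does not begin at $x$ is at most
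$$\sum_{n\ge m}r_n+\sum_{I:\,\max I\ge m}O(\delta_I).$$
This is less than 1 for large $m$, and (R2) applies.

*Sufficiency.* Assume (C), start from $s_m=x$, and let $E$ be the event that $B$ is never reached.

Suppose first that $\sum p_n<\infty$. Then there are almost surely only finitely many returns. The schedule $(c_n,0)$ is regular and satisfies (C). So by the proof of Theorem 2, the walk without returns reaches $B$ from any state and any time. Hence $\mathbb P[E]=0$.

Suppose now that $\sum p_n=\infty$. Then, almost surely on $E$, the walk visits $x$ infinitely often. Apply (6) at the first visit to $x$ in an epoch $I$. It shows that the walk visits $x$ during $I$, and yet begins the next epoch in $U\setminus\{x\}$, with probability $O(\delta_I)$. By the Borel–Cantelli lemma this happens only finitely often. Thus, almost surely on $E$, all sufficiently late epochs begin at $x$.

Let $q_I$ be the probability of reaching $B$ during $I$ when $I$ begins at $x$. By (7), $\sum_Iq_I=\infty$. The probability that all epochs from a given one onward begin at $x$ is therefore at most $\prod_I(1-q_I)=0$. Hence $\mathbb P[E]=0$, and (R1) applies. □

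The additional hypotheses of Theorems 2 and 3 cannot both be omitted.

**Example 2**

Take Example 1 with $k=2$, and put $\varepsilon_j=2^{-j^2}$. Divide time into blocks $j=1,2,\dots$, with $p_n=\varepsilon_j$ throughout block $j$. The block has two parts:

- first $\lceil1/(j\varepsilon_j)\rceil$ generations with $e^{-\beta_n}=\varepsilon_j$;
- then $j/\varepsilon_j$ generations with $e^{-\beta_n}=\varepsilon_{j+1}$.

Both parameters are monotone. In the first part $h_n=1$, so this part contributes at least $1/j$ to each series in (C). Thus (C) holds.

Suppose block $j$ begins with $[x_1,x_1]$. Reaching $o$ requires two accepted uphill moves. The sum of $e^{-\beta_n}$ over the block is $O(1/j)$, so this has probability $O(1/j^2)$. Except with probability $e^{-j}+j2^{-2j-1}$, the second part contains a return and no uphill move. So the next block fails to begin with $[x_1,x_1]$ with probability $O(1/j^2)$.

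These probabilities are summable, and with positive probability the walker stays at $x_1$ for any given finite time. Hence GESA does not converge. □

## 3 THE PRICE OF GENEROSITY

Since $A_x\ge d(x)$, under the hypotheses of Theorem 2 or 3 returns never rescue a cooling schedule for which ESA fails. They can spoil a schedule for which it succeeds. Write $A^*=\max_xA_x$.

**Corollary**

Let the problem be weakly reversible, and let
$$c_n=\Gamma/\log(n+2),\qquad p_n=\kappa(n+2)^{-\alpha},$$
with $\Gamma>0$, $0<\kappa<1$ and $\alpha\ge0$. Then GESA converges if and only if $\Gamma\ge A^*(\alpha\Gamma)$.

**Proof**

The schedule is regular, and $h_n=\alpha\Gamma+c_n\log(1/\kappa)$. Since $A_x$ is Lipschitz, the terms in (C) are within constant factors of $(n+2)^{-A_x(\alpha\Gamma)/\Gamma}$. Apply Theorem 2. □

The critical value of $\Gamma$ is thus $a^*$ for $\alpha=0$, and Hajek's $d^*$ for $\alpha\ge1$. In Example 1 it equals $k/(1+(k-1)\alpha)$ for $0\le\alpha\le1$. So a constant return probability, however small, can multiply the critical constant by $(|S|-1)/2$.

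We call a non-increasing sequence $(p_n)$ in $[0,1)$ *harmless* if the following holds. For every weakly reversible problem with injective $f$, and every cooling sequence $(c_n)$ for which ESA converges, GESA converges too.

**Theorem 4**

The sequence $(p_n)$ is harmless if and only if, for every $\alpha<1$, $p_n\le n^{-\alpha}$ for all large $n$.

**Proof**

Assume the bound on $p_n$, and let ESA converge. Fix $x$ with $d=d(x)>0$ and put $\varepsilon_n=e^{-\beta_nd}$. Then $\sum\varepsilon_n=\infty$ by Theorem 3. By Lemma 1(d) and Theorem 1, there is $\theta\in(0,1)$ with $A_x(h)=d$ for all $h\ge\theta d$.

Choose $1<\sigma<1/\theta$. The sum of $\varepsilon_n$ over those $n$ with $\varepsilon_n\ge n^{-\sigma}$ still diverges. For all large such $n$ we have $p_n\le n^{-\sigma\theta}\le\varepsilon_n^\theta$, which means $h_n\ge\theta d$. The corresponding terms of (C) equal $\varepsilon_n$. Thus (C) holds, and Theorem 3 applies.

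Conversely, suppose $p_{n_j}>n_j^{-\alpha}$ for some $\alpha\in(0,1)$ and a sequence with $n_1\ge2$ and $n_{j+1}\ge2n_j$. Put $n_0=-1$, and let $\beta_n=\log n_j$ for $n_{j-1}<n\le n_j$. Then $\sum e^{-\beta_n}=\infty$, and $h_n\le\alpha$ for all $n$.

Choose $\alpha<\delta<1$, and take a line of five points with values
$$0,\quad 1,\quad \tfrac{1-\delta}2,\quad \tfrac{1+\delta}2,\quad -1 .$$
Here $d^*=1$, so ESA converges. For the first point $x$ we have $A_x(h)=1+\delta-h$ when $h\le\delta$. Its series in (C) is at most $\sum_j(n_j+1)\,n_j^{-1-(\delta-\alpha)}<\infty$. By Theorem 3, GESA does not converge. □

Equivalently, the returns are harmless exactly when their expected number in the first $n$ generations is at most $n^{o(1)}$.

For a constant return probability, weak reversibility is not needed.

**Theorem 5**

Let $N$ be any connective neighbourhood function, and let $p_n=p\in(0,1)$. Then GESA converges if and only if $\sum_ne^{-a^*/c_n}=\infty$.

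**Proof**

Now $p\le e(y,Z)\le1$. The derivations of (2), (3) and (4) did not use weak reversibility. They give $\rho(y,z)\asymp Q(y,z)$ and $r\asymp u\asymp e^{-\beta a(x)}$. From any state the walk reaches $B\cup\{x\}$ in expected time at most $1/p$, so $\Sigma_n\asymp1/r_n$.

The schedule is regular, so both estimates in the proof of Theorem 2 apply. If $\sum r_n<\infty$, then $x$ has no neighbour in $B$. Returns can then keep the walker at $x$ for any finite time, which replaces the argument in (R2). □

Without weak reversibility, generosity can help.

**Example 3**

Let $k\ge5$ and $S=\{x_1,\dots,x_k,y_1,\dots,y_{k-1},z\}$, with $f(x_i)=-i/k$, $f(y_i)=2$ and $f(z)=1$. For $i<k$ let $N(x_i)=\{y_i,z\}$ and $N(y_i)=\{x_{i+1}\}$. Let $N(x_k)=\{z\}$ and $N(z)=\{x_1\}$. Draw children uniformly, and take $c_n=3/\log(n+2)$.

Since $a^*<3$, GESA converges for every constant $p\in(0,1)$ by Theorem 5.

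In ESA, the walker leaves $x_i$ towards $y_i$ rather than $z$ with probability at most $e^{-\beta}$. So with constant parameters, an excursion from $x_1$ reaches $x_k$ with probability at most $e^{-(k-1)\beta}$. This bound is summable along the schedule. The necessity argument of Theorem 2, with $x=x_1$, target $\{x_k\}$ and $p=0$, shows that ESA does not converge. □

## SUMMARY

We allowed the stored best individual of Extended Simulated Annealing to be a parent. For finite, connective, weakly reversible problems, the resulting algorithm is governed by the flooded ascent $A_x(h)$. This quantity gives the mean improvement time up to constant factors (Theorem 1). It also gives an exact convergence criterion for regular schedules (Theorem 2), and for all monotone schedules when $f$ is injective (Theorem 3). In these settings generosity never enlarges the set of successful cooling schedules, and for injective $f$ it is always harmless precisely when $p_n\le n^{-1+o(1)}$ (Theorem 4). With a constant return probability, the total ascent decides convergence on every connective structure (Theorem 5).

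When $f$ has ties and the schedule is not regular, Example 2 shows that (C) is not sufficient. We have not determined the exact criterion in that case.

## LITERATURE

Aldous, D. and Fill, J.A. (2002), Reversible Markov Chains and Random Walks on Graphs, unfinished monograph.

Anily, S. and Federgruen, A. (1987), Simulated annealing methods with general acceptance probabilities, Journal of Applied Probability 24, 657–667.

Betz, V. and Le Roux, S. (2016), Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains, Stochastic Processes and their Applications 126; arXiv:1412.6979.

Catoni, O. (1999), Simulated annealing algorithms and Markov chains with rare transitions, Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, Springer.

Connors, D.P. and Kumar, P.R. (1989), Simulated annealing type Markov chains and their order balance equations, SIAM Journal on Control and Optimization 27, 1440–1461.

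Eiben, A.E., Aarts, E.H.L. and van Hee, K.M. (1991), Global convergence of genetic algorithms: a Markov chain analysis, Parallel Problem Solving from Nature, Lecture Notes in Computer Science 496, Springer.

Evans, M.R. and Majumdar, S.N. (2011), Diffusion with stochastic resetting, Physical Review Letters 106, 160601.

Freidlin, M.I. and Wentzell, A.D. (1984), Random Perturbations of Dynamical Systems, Springer.

Hajek, B. (1988), Cooling schedules for optimal annealing, Mathematics of Operations Research 13, 311–329.

Kontoyiannis, I. and Meyn, S. (2026), Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling, arXiv:2609.06196.

Łochowski, R. (2008), On truncated variation of Brownian motion with drift, Bulletin of the Polish Academy of Sciences, Mathematics 56.

Mendivil, F., Shonkwiler, R. and Spruill, M.C. (2001), Restarting search algorithms with applications to simulated annealing, Advances in Applied Probability 33, 242–259.

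Soille, P. (2003), Morphological Image Analysis: Principles and Applications, 2nd edition, Springer.

Tsitsiklis, J.N. (1989), Markov chains with rare transitions and simulated annealing, Mathematics of Operations Research 14, 70–90.
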